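# APPROXIMATIONS OF QUANTUM OBDDs BY CLASSICAL OBDDs ON INDEPENDENT INPUTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantum ordered binary decision diagrams (quantum OBDDs) are the nonuniform model of one-pass computation with quantum memory. In the worst case they can save exponentially much memory over classical OBDDs. We prove that this advantage disappears for a single output bit and independent input letters. For every product distribution and every quantum OBDD with $n$ variables and $q$ qubits, there is a deterministic OBDD with the same variable ordering and $O(q\varepsilon^{-2}\log^9(nq/\varepsilon\delta))$ bits of memory which computes the acceptance probability within $\varepsilon$, except on inputs of total probability $\delta$. Arbitrary quantum channels are allowed, and the simulation is nonuniform. This is a counterpart for one-pass space of the Aaronson–Ambainis simulation conjecture. It turns every lower bound on constant-advantage approximations by OBDDs under the uniform distribution into a quantum lower bound, with a polylogarithmic loss in memory. We also show that, for a prescribed ordering, a factor of order $\log n$ in memory is unavoidable.

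## 1 INTRODUCTION

Ordered binary decision diagrams, introduced by Bryant [10], read their variables once and in a fixed order. They serve as a data structure for Boolean functions and as a model of one-pass computation with bounded memory. We allow an arbitrary finite alphabet $\Sigma$ and real outputs.

**Definition 1.** Let $\pi$ be a permutation of $\{1,\dots,n\}$. A *$\pi$-OBDD* has levels $0,\dots,n$, with a single node on level 0. For each $b\in\Sigma$, each node on level $t-1$ has one edge to level $t$, which is followed if $x_{\pi(t)}=b$. The nodes on level $n$ are the sinks, and the output is the real label of the sink reached. The *size* is the number of nodes, the *width* is the largest number of nodes on a level, and the *memory* is the binary logarithm of the width.

Krause, Savický and Wegener [15] studied approximations by OBDDs. A function $g$ is a *$c$-approximation* of a Boolean function $f$ if they agree on a random input with probability at least $c$. Using one-way communication and entropy, they showed that for most orderings the direct storage access function and the inner product function have no good approximations of small size. It is natural to ask whether such results reflect a weakness of the deterministic model, or whether any device reading the variables in the same order must fail.

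Randomization does not help, because the coin tosses can be fixed. No such argument is available for quantum memory.

**Definition 2.** A *state* is a positive semidefinite matrix of trace 1. An *effect* is a matrix $M$ with $0\le M\le \mathbb 1$. A *channel* is a completely positive trace-preserving map. A *quantum $\pi$-OBDD* with $q\ge1$ qubits consists of a state $\rho_0$, channels $\Phi_{t,b}$ for $1\le t\le n$ and $b\in\Sigma$, and an effect $M$, all in dimension $2^q$. Its *acceptance probability* is
$$p(x)=\mathrm{Tr}(M\rho_x),\qquad \rho_x=\Phi_{n,x_{\pi(n)}}\circ\dots\circ\Phi_{1,x_{\pi(1)}}(\rho_0).$$

Quantum OBDDs with unitary steps go back to [3] and [19], and general measurements were added by Sauerhoff and Sieling [22]. Definition 2 covers intermediate measurements, resets and classical control, if all memory is counted in $q$.

We prove that on independent inputs, $q$ qubits can be replaced by $q\cdot\mathrm{polylog}(nq)$ classical bits. The classical OBDD computes $p(x)$ to any constant accuracy, except with quasi-polynomially small probability. Theorem 1 gives the precise statement. In particular, a Boolean function with a $c$-approximation by a quantum $\pi$-OBDD of polynomial dimension has, for constant $\varepsilon>0$, a $(c-\varepsilon)$-approximation by a classical $\pi$-OBDD of quasi-polynomial size. By Theorem 2, polynomial size does not always suffice. Section 5 extends the simulation to inputs with small total correlation.

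Neither the assumption on the distribution nor the restriction to one output bit can simply be dropped. Exponential savings of memory in the worst case were shown by Le Gall [17] and by Gavinsky, Kempe, Kerenidis, Raz and de Wolf [13]. For search problems they occur even under product distributions [6]. See [8] and [25] for separations on streams in random order, which is a different setting.

For query algorithms, the statement that acceptance probabilities can be approximated classically on most inputs is the simulation conjecture studied by Aaronson and Ambainis [2]. A proof appeared recently [23], and a version with very small failure probability is given in [11]. These results bound the number of queries. They give no information on quantum OBDDs, which read all variables.

The closest earlier results concern one message from Alice to Bob. Under product distributions, a quantum message can be replaced by a short classical one. For total functions and bounded error, this follows from Kremer, Nisan and Ron [16] and the bound on quantum random access codes [5]. More general versions are due to Aaronson [1], Jain and Zhang [14], and Boddu, Jain and Lin [7].

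An OBDD, however, has $n$ cuts, and the errors made at these cuts accumulate. If the error is bounded on all inputs, amplification removes this obstacle (compare [12] for classical protocols). An approximation provides no such gap. Asking for accuracy $n^{-\Omega(1)}$ at every cut leads to messages of polynomial length. Our proof instead charges the error at each cut to the increase of one bounded potential.

## 2 THE SIMULATION THEOREM

We prove the simulation for all distributions whose dependencies can be followed by a classical OBDD. A $\pi$-OBDD $D$ is a *guide* for a distribution $\mu$ on $\Sigma^n$ if, given any prefix of positive probability, the distribution of the remaining variables depends only on the node of $D$ reached. Product distributions have guides of width 1. An OBDD is also a guide for the uniform distribution on the inputs it accepts.

An OBDD *refines* $D$ if, on every level, the node it reaches determines the node reached in $D$. A refinement of a guide is again a guide.

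**Theorem 1.** *Let $p$ be the acceptance probability of a quantum $\pi$-OBDD with $q$ qubits, and let $0<\varepsilon,\delta\le 1/2$. Let $\mu$ be a distribution with a guide of width $w$ for the ordering $\pi$. Then there is a deterministic $\pi$-OBDD of width*
$$w\cdot 2^{O\left(q\,\varepsilon^{-2}\log^9\frac{nq}{\varepsilon\delta}\right)}$$
*computing a function $g:\Sigma^n\to[0,1]$ with $\Pr_{x\sim\mu}(|g(x)-p(x)|>\varepsilon)\le\delta$. The implied constant is absolute. In particular, it does not depend on $\Sigma$.*

We rename the variables so that $\pi$ is the identity. The main step is a simulation in mean square. Its error is small relative to the average acceptance probability, and this allows us to iterate it.

**Lemma 1.** *Let $D$ be a guide of width $w$ for $\mu$, and assign an effect $M_u$ to each sink $u$ of $D$. Let $p(x)=\mathrm{Tr}(M_{u(x)}\rho_x)$, where $u(x)$ is the sink reached by $x$ and $\rho_x$ is the final state of a quantum OBDD with $q$ qubits. For $0<\zeta\le1/2$, some refinement of $D$ of width $w\cdot2^{O(q\log^5(nq/\zeta))}$ computes a function $g$ with*
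$$\mathrm E(g-p)^2\le \tfrac1{32}\,\mathrm E\,p+\zeta .$$

We first derive the theorem from this lemma.

*Proof of Theorem 1.* Suppose that a guide computes a real function $\theta(x)$, and let $0<\gamma\le 1/2$. We construct a refinement which compares $p$ with $\theta$. For a Boolean function $e$, let $B(e,\gamma)$ be the set of inputs on which
$$(e=0\text{ and }p\ge\theta+\gamma)\qquad\text{or}\qquad(e=1\text{ and }p\le\theta-\gamma).$$
Put $m=\lceil\log(2/\delta)\rceil$, $\gamma_r=r\gamma/m$ and $\zeta=\delta/68$. Starting with $e_0=0$, we build successive refinements computing $e_1,\dots,e_m$. Write $B_r=B(e_r,\gamma_r)$.

Given $e_r$, run $N=\lceil2(m/\gamma)^2\ln(2/\zeta)\rceil$ copies of the quantum OBDD in parallel, and let $\hat p$ be the fraction of accepting copies. Accept if
$$\Big(e_r=0\text{ and }\hat p\ge\theta+\gamma_r+\frac\gamma{2m}\Big)\qquad\text{or}\qquad\Big(e_r=1\text{ and }\hat p\le\theta-\gamma_r-\frac\gamma{2m}\Big).$$
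The acceptance probability $p'$ of this test has the form required in Lemma 1, with $qN$ qubits. By Hoeffding's inequality, $p'\le\zeta$ outside $B_r$, and $p'\ge1-\zeta$ on $B(e_r,\gamma_{r+1})$. Lemma 1 gives a refinement computing $g'$ with
$$\mathrm E(g'-p')^2\le(\mu(B_r)+\zeta)/32+\zeta.$$
Let $e_{r+1}$ differ from $e_r$ exactly where $g'>1/2$.

Consider $x\in B_{r+1}$. If $e_{r+1}(x)=e_r(x)$, then $x\in B(e_r,\gamma_{r+1})$, so $p'\ge3/4$ while $g'\le1/2$. Otherwise $x\notin B_r$, so $p'\le1/4$ while $g'>1/2$. In both cases $|g'-p'|\ge1/4$. Hence
$$\mu(B_{r+1})\le\tfrac12\mu(B_r)+17\zeta,\qquad\text{and so}\qquad\mu(B(e_m,\gamma))\le2^{-m}+34\zeta\le\delta .$$
The $m$ rounds add $O(q\gamma^{-2}\log^9(nq/\gamma\delta))$ bits of memory.

Now we search for the value of $p$. Let $\theta_0=1/2$ and $s_j=\frac12(3/4)^j$. In stage $j$, compare $p$ with $\theta_j$ using $\gamma=s_j/2$. Set $\theta_{j+1}=\theta_j+s_j/4$ if the answer is 1, and $\theta_{j+1}=\theta_j-s_j/4$ otherwise. The intervals $[\theta_j-s_j,\theta_j+s_j]$ are nested, and they contain $p$ as long as no comparison fails.

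Stop at the first $J$ with $s_J\le\varepsilon$, allow failure probability $\delta/J$ in each stage, and let $g=\theta_J$. Since $J=O(\log(1/\varepsilon))$ and $\sum_{j<J} s_j^{-2}=O(\varepsilon^{-2})$, the theorem follows. $\square$

The proof of Lemma 1 needs a potential. For $S\ge0$ and Hermitian $B$, let
$$\Psi_B(S)=\mathrm{Tr}(S^{1/2}BS^{1/2}B).$$
This quantity is nonnegative and homogeneous of degree 1 in $S$. We use two classical results.

- (Wigner–Yanase; Lieb [18].) The function $\Psi_B$ is concave.
- (Uhlmann [24].) For every channel $\Phi$ with adjoint $\Phi^*$, we have $\Psi_{\Phi^*(B)}(S)\le\Psi_B(\Phi(S))$.

Fix a random effect $M_y$, where $y$ takes finitely many values. Define
$$P(\sigma)=\mathrm E_y\big(\mathrm{Tr}\,\sigma M_y\big)^2,\qquad\Psi(\sigma)=\mathrm E_y\Psi_{M_y}(\sigma),\qquad F=P+\Psi .$$
An *ensemble* is a finite family of states $\sigma_i$ with positive probabilities $\alpha_i$. Its *mean* is $\sigma=\sum_i\alpha_i\sigma_i$. Let $\hat F(\sigma)$ be the maximum of $\sum_i\alpha_iF(\sigma_i)$ over all ensembles with mean $\sigma$. It is attained, by compactness and Carathéodory's theorem. Since $0\le M_y\le\mathbb 1$,
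$$0\le F(\sigma)\le\hat F(\sigma)\le2\,\mathrm E_y\mathrm{Tr}\,\sigma M_y. \tag{1}$$

If an ensemble is replaced by its mean, the *loss* and the *gain* are
$$L=\sum_i\alpha_i\,\mathrm E_y\big(\mathrm{Tr}(\sigma_i-\sigma)M_y\big)^2=\sum_i\alpha_iP(\sigma_i)-P(\sigma),\qquad\Gamma=\hat F(\sigma)-\sum_i\alpha_iF(\sigma_i).$$
Both are nonnegative. A nonempty set $C$ of indices has a probability $\alpha_C$. With the conditional probabilities it is itself an ensemble, with loss $L(C)$ and gain $\Gamma(C)$.

**Lemma 2.** *Let $0<\eta,\zeta\le1/2$. For every random effect and every ensemble on $q$ qubits, the index set has a partition into at most $2^{O(q\eta^{-2}\log^5(q/\zeta))}$ classes such that*
$$\sum_C\alpha_CL(C)\le\eta\sum_C\alpha_C\Gamma(C)+\zeta .$$

It is essential that $\zeta$ enters only through its logarithm. We prove Lemma 2 in Section 3.

*Proof of Lemma 1.* Let $u$ be a node on level $t$ of $D$ which is reached with positive probability. For a suffix $y=(y_{t+1},\dots,y_n)$ leading from $u$ to the sink $u'$, define the effect
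$$M_{u,y}=\Phi^*_{t+1,y_{t+1}}\circ\dots\circ\Phi^*_{n,y_n}(M_{u'}).$$
Let $F_u$ and $\hat F_u$ be the potentials for $M_{u,y}$, where $y$ has its conditional distribution given $u$.

For $u$ on level $t-1$, write $ub$ for its successor under the letter $b$. Then
$$\hat F_u(\sigma)\le\sum_b\mu(b\mid u)\,\hat F_{ub}(\Phi_{t,b}(\sigma)). \tag{2}$$
Indeed, the corresponding relation holds for $P$ with equality and for $\Psi$ by Uhlmann's inequality. It passes to $\hat F$ by applying $\Phi_{t,b}$ to the members of an optimal ensemble.

We construct a randomized OBDD level by level. Each node $v$ carries a node of $D$ and a state $\sigma_v$. The source carries $\rho_0$. Write $u_t$ and $v_t$ for the nodes reached on level $t$ in $D$ and in the new OBDD.

1. *Splitting.* For each node $v$ on level $t-1$, carrying $u$, and each letter $b$, choose an ensemble $(\sigma_{v,b,k})_k$ which attains $\hat F_{ub}(\Phi_{t,b}(\sigma_v))$. On reading $b$ at $v$, draw $k$ with the probabilities of this ensemble, and put $i_t=(v,b,k)$.
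2. *Merging.* For each node $u$ on level $t$ of $D$, consider the ensemble of the states $\sigma_{i_t}$ conditioned on $u_t=u$. Apply Lemma 2 to it, with the random effect $M_{u,y}$ and the parameters $1/128$ and $\zeta/n$. The classes become the nodes on level $t$, and each carries $u$ and its mean. The computation moves to the class of $i_t$.

Edges used with probability zero are sent into a spare copy of $D$. We draw all random choices in advance and denote those of step $t$ by $r_t$.

Let $L_t$ and $\Gamma_t$ be the expected loss and gain of the class $v_t$. The optimality of the splitting and (2) give
$$\Gamma_t\le\mathrm E\hat F_{u_t}(\sigma_{v_t})-\mathrm E\hat F_{u_{t-1}}(\sigma_{v_{t-1}}). \tag{3}$$
Define
$$Y_t=\mathrm{Tr}(\sigma_{v_t}M_{u_t,x_{>t}}),\qquad Z_t=\mathrm{Tr}(\sigma_{i_t}M_{u_t,x_{>t}}).$$
Then $Y_0=p(x)$. The value $Y_n\in[0,1]$ depends only on $v_n$, and we use it as the output. Splitting is unbiased, that is, $\mathrm E(Z_t\mid x,r_{<t})=Y_{t-1}$. Consequently,
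$$p(x)-\mathrm E(Y_n\mid x)=\mathrm E\Big(\sum_t(Z_t-Y_t)\;\Big|\;x\Big). \tag{4}$$

Since $D$ is a guide, $i_t$ is independent of $(x_{>t},r_{>t})$ given $v_t$. Therefore
$$\mathrm E(Z_t-Y_t\mid v_t,x_{>t},r_{>t})=0\qquad\text{and}\qquad\mathrm E(Z_t-Y_t)^2=L_t.$$
All later differences are functions of $(v_t,x_{>t},r_{>t})$. Thus the differences $Z_t-Y_t$ have mean zero and are pairwise orthogonal. (This use of a forward and a backward martingale is familiar from the theory of Markov type [20].)

In particular, $\mathrm EY_n=\mathrm E\,p$. By (1) and (3), we get $\sum_t\Gamma_t\le2\,\mathrm E\,p$. By (4), Jensen's inequality and Lemma 2,
$$\mathrm E\big(p-\mathrm E(Y_n\mid x)\big)^2\le\sum_tL_t\le\tfrac1{128}\sum_t\Gamma_t+\zeta\le\tfrac1{64}\,\mathrm E\,p+\zeta .$$

Finally, run 64 independent copies and output their average. This adds at most $\mathrm EY_n^2/64\le\mathrm E\,p/64$ to the mean square error. The copies share the node of $D$, so the width is as claimed. For some fixed values of the random choices the error is at most its expectation. $\square$

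## 3 THE MERGING OF QUANTUM STATES

In this section we prove Lemma 2. Informally, if the loss of an ensemble is not much smaller than its gain, then a single bit of information about the index makes noticeable progress.

Let $H$ be the von Neumann entropy. In this section entropy and mutual information use natural logarithms, so $0\le H\le q$. We use the concavity of $H$, the chain rule, the data processing inequality and Pinsker's inequality, see [26].

For an ensemble with mean $\sigma$, let $i$ be the random index and put
$$d_i=\big(\mathrm E_y(\mathrm{Tr}(\sigma_i-\sigma)M_y)^2\big)^{1/2},\qquad G=\Psi(\sigma)-\mathrm E\,\Psi(\sigma_i),\qquad W=\Gamma+L.$$
Then $L=\mathrm E\,d_i^2\le 1$ and $0\le G\le1$. The definitions also give
$$W=\big(\hat F(\sigma)-F(\sigma)\big)+G, \tag{5}$$
where both summands are nonnegative.

A *test* is a function $a$ from the indices to $\{-1,1\}$. With the random state $\sigma^a=\mathrm E(\sigma_i\mid a(i))$, put
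$$I(a)=H(\sigma)-\mathrm EH(\sigma^a)\ge0,\qquad G(a)=\Psi(\sigma)-\mathrm E\,\Psi(\sigma^a)\ge0 .$$
We fix the parameters
$$h=\lceil\log(2^{12}q/\zeta)\rceil,\qquad\kappa=2^{15}h^2/\eta,\qquad\beta=\frac1{q\kappa^2}.$$

**Lemma 3.** *We have $L\le\eta\Gamma+\zeta$ whenever the following three conditions hold:*

*(i) $\mathrm E\,d_i\ge\sqrt L/10$;*

*(ii) $I(a)\le q\beta$ for every test $a$;*

*(iii) $G(a)\le\beta W$ for every test $a$.*

Lemma 2 follows by repeated bisection.

*Proof of Lemma 2.* Call a class *open* if $L>\eta\Gamma+\zeta$ holds for it. Assign to each class the number
$$\Pi=\big(L\cdot(G+\zeta)\cdot(H(\sigma)+1)\big)^{1/4}.$$
Suppose that a test $a$ divides a class, and let $L'$ and $\Pi'$ be the values for the part containing the random index. By Hölder's inequality,
$$\mathrm E\,\Pi'\le\big(\mathrm E\sqrt{L'}\big)^{1/2}\,\big(G-G(a)+\zeta\big)^{1/4}\,\big(H(\sigma)-I(a)+1\big)^{1/4}.$$
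Since $L$ is a variance, $\mathrm EL'\le L$. So none of the three factors exceeds the corresponding factor of $\Pi$. An open class violates one of the conditions of Lemma 3.

- If (i) fails, separate the indices with $d_i\le\sqrt L/2$ from the others. The first part has loss at most $L/4$, and the second has probability less than $1/5$. Using $\mathrm EL'\le L$ for the second part, we get $\mathrm E\sqrt{L'}\le(1/2+1/\sqrt5)\sqrt L\le0.95\sqrt L$.
- If (ii) fails, some test has $I(a)>q\beta\ge\beta(H(\sigma)+1)/2$.
- If (iii) fails, some test has $G(a)>\beta W\ge\beta(G+\zeta)/2$, because $W\ge G$ and $W\ge L>\zeta$.

In every case some test achieves $\mathrm E\,\Pi'\le(1-\beta/8)\Pi$.

Start with a single class, for which $\Pi\le2q$. In each round, divide all open classes in this way. Open classes satisfy $\Pi\ge\sqrt\zeta$, so after $r$ rounds their total probability is at most $2q\zeta^{-1/2}(1-\beta/8)^r$. This is at most $\zeta$ for some $r=O(h/\beta)=O(q\eta^{-2}h^5)$.

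There are then at most $2^r$ classes. As all losses are at most 1, the asserted inequality holds with $2\zeta$ in place of $\zeta$. It remains to halve $\zeta$. $\square$

For the rest of the section, assume (i)–(iii). We restrict all matrices to the support of $\sigma$, which does not change $P$ or $\Psi$ on states supported there. Thus $\sigma$ is invertible. We shall use the given ensemble to generate other decompositions of $\sigma$, and compare them with $\hat F(\sigma)$.

Let $\omega=(\omega_y)$ consist of independent standard Gaussian variables, and put
$$M_\omega=\sum_y\sqrt{\Pr(y)}\;\omega_yM_y .$$
Every quadratic form has the same expectation on $M_\omega$ as on $M_y$. Let $a_\omega(i)$ be the sign of $\mathrm{Tr}(\sigma_i-\sigma)M_\omega$, where the sign of 0 is 1.

A *report* $o$ on the index $i$ is generated as follows. With probability $\beta$, it is $i$ itself. Otherwise we draw a fresh $\omega$, and the report is the pair $(a_\omega,a_\omega(i))$. There are finitely many possible reports. Define
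$$S_o=\sum_i\alpha_i\Pr(o\mid i)\,\sigma_i,\qquad J_o=S_o^{1/2}\sigma^{-1/2}.$$
Then $\sum_oJ_o^*J_o=\mathbb 1$ and $J_o\sigma J_o^*=S_o$. So the $J_o$ form a measurement which preserves $\sigma$ on average. It is the pretty good measurement for the report. Pretty good measurements are also the tool of [7]. Here we keep the state after the measurement and measure again.

Consider the experiment which draws $i$, prepares $\sigma_i$, and applies this measurement repeatedly. Let $\tau_j=(o_1,\dots,o_j)$ be the first $j$ outcomes, and let $J_{\tau_j}=J_{o_j}\cdots J_{o_1}$. In this section $\rho_j$ denotes the resulting random state, the normalization of $J_{\tau_j}\sigma_iJ_{\tau_j}^*$. Put $\bar\rho_j=\mathrm E(\rho_j\mid\tau_j)$. We have $\mathrm E\rho_j=\sigma$ for all $j$.

Let $o$ be a report on $i$, generated independently of the measurements. The identity $J_\tau S_oJ_\tau^*=J_\tau J_o\sigma J_o^*J_\tau^*$ shows that
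$$\mathrm E(\rho_j\mid o,\tau_j)\ \text{ has the same distribution as }\ \bar\rho_{j+1}. \tag{6}$$

For a test $a$ and a Hermitian matrix $B$, let $\bar a_j=\mathrm E(a(i)\mid\tau_j)$ and
$$c_j(a,B)=\mathrm E\big[(a(i)-\bar a_j)\,\mathrm{Tr}\,\rho_jB\big]=\mathrm E\big[a(i)\,\mathrm{Tr}(\rho_j-\bar\rho_j)B\big],$$
$$I_j(a)=\mathrm EH(\bar\rho_j)-\mathrm EH\big(\mathrm E(\rho_j\mid a(i),\tau_j)\big),\qquad I_j=\mathrm E_\omega I_j(a_\omega).$$
Thus $I_j(a)$ is the mutual information, given $\tau_j$, between $a(i)$ and the quantum register after $j$ steps. In particular, $I_0(a)=I(a)$. On the real space of Hermitian matrices, define
$$\langle A,B\rangle=\mathrm{Tr}(\sigma^{1/2}A\sigma^{1/2}B),\qquad\|B\|^2=\langle B,B\rangle,\qquad T(B)=\sum_oJ_o^*BJ_o .$$

The next lemma says that the experiment soon uses up the correlation between the index and the register. The one after it says that the experiment disturbs and reveals the observables $M_\omega$ only slowly.

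**Lemma 4.** *For all tests $a$, Hermitian matrices $B$ and integers $j,R\ge0$:*

*(a) $I_j\le q\beta$ and $\sum_{j\ge0}I_j\le2q$;*

*(b) $\mathrm E(\bar a_{j+R}-\bar a_j)^2\le2I_j(a)$;*

*(c) $c_j(a,B)^2\le2I_j(a)\,\mathrm{Tr}\,\sigma B^2$;*

*(d) $\big(\sum_{j<R}c_j(a,B)^2\big)^{1/2}\le\|B\|\,\Big(\big(2\kappa\sum_{j<R}I_j(a)\big)^{1/2}+(2\kappa q)^{1/2}\Big)$.*

**Lemma 5.** *For every integer $R\ge1$:*

*(a) $\mathrm E_\omega\|M_\omega-T^RM_\omega\|^2\le2R\beta W$;*

*(b) $\mathrm E_\omega\mathrm E\big(\mathrm{Tr}(\bar\rho_R-\sigma)M_\omega\big)^2\le(1+2R\beta)W$.*

We postpone their proofs to the end of the section.

*Proof of Lemma 3.* Put $c_j=\mathrm E_\omega c_j(a_\omega,M_\omega)$ and $A(R)=\frac1R\sum_{j<R}c_j$. For fixed $i$, the variable $\mathrm{Tr}(\sigma_i-\sigma)M_\omega$ is a centered Gaussian with variance $d_i^2$. By (i),
$$A(1)=\sqrt{2/\pi}\;\mathrm E\,d_i\ge\sqrt L/13 . \tag{7}$$
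Since $\mathrm E_\omega\mathrm{Tr}\,\sigma M_\omega^2\le1$, Lemma 4(a),(c) and the Cauchy–Schwarz inequality give
$$A(2^h)\le(4q\,2^{-h})^{1/2}. \tag{8}$$

We compare consecutive scales, using $A(R)-A(2R)=\frac1{2R}\sum_{j<R}(c_j-c_{j+R})$. We have $\mathrm E(\mathrm{Tr}\,\rho_{j+R}B\mid i,\tau_j)=\mathrm{Tr}(\rho_j\,T^RB)$, and $\bar a_{j+R}-\bar a_j$ is a function of $\tau_{j+R}$ with mean zero. This yields the identity
$$c_j(a,B)-c_{j+R}(a,B)=c_j(a,B-T^RB)+\mathrm E\big[(\bar a_{j+R}-\bar a_j)\,\mathrm{Tr}(\bar\rho_{j+R}-\sigma)B\big].$$
Substitute $a=a_\omega$ and $B=M_\omega$, and average over $\omega$ and $j<R$.

By Lemma 4(a),(d), Lemma 5(a) and Cauchy–Schwarz, the first term contributes at most
$$R^{-1/2}(2R\beta W)^{1/2}\big((4\kappa q)^{1/2}+(2\kappa q)^{1/2}\big)=(2\sqrt2+2)\sqrt{W/\kappa}.$$
By Lemma 4(a),(b) and Lemma 5(b), the second term contributes at most
$$\Big(\frac2R\sum_{j<R}I_j\cdot(1+4R\beta)W\Big)^{1/2}\le\big(2(q\beta+8q\beta)W\big)^{1/2}\le\sqrt{18\,W/\kappa}.$$
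Hence $A(R)-A(2R)\le5\sqrt{W/\kappa}$. Summing over $R=1,2,4,\dots,2^{h-1}$ and using (7) and (8), we obtain
$$L\le338\,\big(25h^2W/\kappa+4q\,2^{-h}\big)\le\frac\eta2(\Gamma+L)+\frac\zeta2 .$$
This implies $L\le\eta\Gamma+\zeta$. $\square$

*Proof of Lemma 4.* By (6) and the concavity of $H$,
$$\mathrm EH(\bar\rho_{j+1})\le\mathrm EH(\bar\rho_j)-(1-\beta)I_j.$$
Summing gives $\sum_jI_j\le2q$. This is the entropy argument known from correlation rounding [21]. Data processing and the chain rule give
$$I\big(a(i);\tau_{j+R}\mid\tau_j\big)+I_{j+R}(a)\le I_j(a). \tag{9}$$
Thus $I_j\le I_0\le q\beta$ by (ii), and (a) follows.

For every discrete random variable $z$, Pinsker's inequality implies
$$\mathrm E\big(\mathrm E(a(i)\mid z,\tau_j)-\bar a_j\big)^2\le2I(a(i);z\mid\tau_j). \tag{10}$$
Taking $z=\tau_{j+R}$ and using (9) proves (b).

For (c), let $z$ be the eigenvalue obtained by measuring the observable $B$ after step $j$. Then $\mathrm Ez^2=\mathrm{Tr}\,\sigma B^2$ and $I(a(i);z\mid\tau_j)\le I_j(a)$. Moreover,
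$$c_j(a,B)=\mathrm E\big[(\mathrm E(a(i)\mid z,\tau_j)-\bar a_j)\,z\big].$$
Now apply Cauchy–Schwarz and (10).

For (d), use an eigenbasis of $\sigma$ with eigenvalues $\lambda_1\ge\lambda_2\ge\dots$. We first show that
$$\sum_jc_j(a,B)^2\le\frac2\beta\sum_{k,l}\min(\lambda_k,\lambda_l)\,|B_{kl}|^2. \tag{11}$$
Let $V_j=\mathrm E(\mathrm{Tr}\,\bar\rho_jB)^2$. A report reveals $i$ with probability $\beta$, so (6) gives
$$V_{j+1}-V_j=\mathrm E\big(\mathrm{Tr}(\mathrm E(\rho_j\mid o,\tau_j)-\bar\rho_j)B\big)^2\ge\beta\,\mathrm E\big(\mathrm{Tr}(\rho_j-\bar\rho_j)B\big)^2\ge\beta\,c_j(a,B)^2 .$$
Write $B=U+U^*$, where $U$ is upper triangular with real diagonal. Every state $\rho$ satisfies $(\mathrm{Tr}\,\rho B)^2\le4|\mathrm{Tr}\,\rho U|^2\le4\,\mathrm{Tr}\,\rho U^*U$. Therefore
$$V_j\le4\,\mathrm{Tr}\,\sigma U^*U\le2\sum_{k,l}\min(\lambda_k,\lambda_l)|B_{kl}|^2$$
for all $j$, and (11) follows.

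Now write $B=B'+B''$, where $B'$ keeps exactly the entries with $\kappa^{-2}\le\lambda_k/\lambda_l\le\kappa^2$. Both parts are Hermitian. Since $\|B\|^2=\sum_{k,l}\sqrt{\lambda_k\lambda_l}\,|B_{kl}|^2$, we have
$$\mathrm{Tr}\,\sigma B'^2\le\kappa\|B\|^2,\qquad\sum_{k,l}\min(\lambda_k,\lambda_l)|B''_{kl}|^2\le\kappa^{-1}\|B\|^2 .$$
Apply (c) to $B'$ and (11) to $B''$. The triangle inequality and $1/(\beta\kappa)=\kappa q$ give (d). $\square$

*Proof of Lemma 5.* We have $\langle A,TB\rangle=\sum_o\mathrm{Tr}(AS_o^{1/2}BS_o^{1/2})$, so $T$ is self-adjoint. By the concavity and homogeneity of $\Psi_B$,
$$0\le\langle B,TB\rangle=\sum_o\Psi_B(S_o)\le\Psi_B(\sigma)=\|B\|^2 .$$
Hence the eigenvalues of $T$ lie in $[0,1]$. The definition of a report, (iii) and (5) give
$$\mathrm E_\omega\langle M_\omega,M_\omega-TM_\omega\rangle=\Psi(\sigma)-\sum_o\Psi(S_o)=\beta G+(1-\beta)\,\mathrm E_\omega G(a_\omega)\le2\beta W.$$
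For $\lambda\in[0,1]$ we have $(1-\lambda^R)^2\le1-\lambda^R\le R(1-\lambda)$. This proves (a), and also
$$\mathrm E_\omega\langle M_\omega,T^RM_\omega\rangle\ge\Psi(\sigma)-2R\beta W. \tag{12}$$

For $\tau=(o_1,\dots,o_R)$, let
$$X_\tau=J_\tau\sigma^{1/2}=S_{o_R}^{1/2}\,\sigma^{-1/2}\,S_{o_{R-1}}^{1/2}\cdots\sigma^{-1/2}\,S_{o_1}^{1/2}.$$
Then $X_\tau X_\tau^*$ is $\Pr(\tau)$ times the value of $\bar\rho_R$ at $\tau$. Reversing $\tau$ replaces $X_\tau$ by its adjoint.

For any square matrix with singular value decomposition $X=U\Lambda V^*$,
$$\mathrm{Tr}(X^*BXB)=\mathrm{Tr}\big[(\Lambda^{1/2}U^*BU\Lambda^{1/2})(\Lambda^{1/2}V^*BV\Lambda^{1/2})\big]\le\tfrac12\Psi_B(XX^*)+\tfrac12\Psi_B(X^*X).$$
Summing over $\tau$ and using the symmetry under reversal, we get
$$\langle B,T^RB\rangle=\sum_\tau\mathrm{Tr}(X_\tau^*BX_\tau B)\le\mathrm E\,\Psi_B(\bar\rho_R).$$
By (12), it follows that $\mathrm E\,\Psi(\bar\rho_R)\ge\Psi(\sigma)-2R\beta W$.

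The values of $\bar\rho_R$ form an ensemble with mean $\sigma$, so $\mathrm EF(\bar\rho_R)\le\hat F(\sigma)$. With (5),
$$\mathrm EP(\bar\rho_R)-P(\sigma)\le\hat F(\sigma)-F(\sigma)+2R\beta W\le(1+2R\beta)W.$$
The left-hand side is the quantity in (b). $\square$

This completes the proof of Theorem 1. We have not tried to optimize the exponent 9. Some polynomial dependence on $\log(1/\delta)$ is necessary, even for randomized simulations. For uniform Boolean inputs and $\delta<2^{-n}$, the simulation has to work on every input, and the separation in [13] applies.

## 4 THE ADDRESSED SUM FUNCTION

We show that a qubit can be worth $\Omega(\log n)$ bits, even for uniform inputs and constant error. The example is a direct storage access function whose data bits are the leading bits of long sums. The upper bound counts by rotations as in [4]. The lower bound is in the spirit of the bounds for the coin problem in [9].

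**Definition 3.** Let $k$ be a power of two, $b\ge1$ and $m=2^b$. The input of $\mathrm{AS}_{k,b}$ consists of blocks $x_t=(x_{t,1},\dots,x_{t,k})\in\mathbb Z_m^k$ for $1\le t\le m^4$, followed by an address $a\in\{1,\dots,k\}$, all written in binary. The output is the leading bit of $\sum_tx_{t,a}\bmod m$. The number of variables is $n=kbm^4+\log k$.

**Theorem 2.** *Let $0<\gamma<1/2$, let $\pi$ be the ordering in Definition 3, and let the input be uniform. There is a quantum $\pi$-OBDD with $O(k\gamma^{-2}\log(1/\gamma))$ qubits which outputs $\mathrm{AS}_{k,b}$ with probability at least $1-\gamma$. Every deterministic $\pi$-OBDD for a $(\frac12+\gamma)$-approximation of $\mathrm{AS}_{k,b}$ has width at least $2^{k(\gamma b/2-1)}$.*

For $k=b$ and constant $\gamma$, the quantum OBDD has polynomial dimension, while the classical width is $n^{\Omega(\log n)}$.

*Proof.* Let $s_{t,a}$ be the $a$-th sum modulo $m$ after $t$ blocks. For each address, the quantum OBDD uses phase rotations to maintain $r$ qubits in the state $(|0\rangle+e^{\mathrm i\varphi}|1\rangle)/\sqrt2$, where $\varphi$ is the fraction $(s_{t,a}+\frac12)/m$ of a full turn. It then stores the address. Finally, it measures the addressed qubits in the basis $(|0\rangle\pm\mathrm i|1\rangle)/\sqrt2$ and takes the majority.

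The leading bit is determined by the sign of $\sin\varphi$, and the majority errs with probability at most $\exp(-r\sin^2\varphi/2)$. The final sum is uniform, so $\Pr(|\sin\varphi|\le\gamma/4)\le\gamma/2$. Hence $r=\lceil32\gamma^{-2}\ln(2/\gamma)\rceil$ suffices.

For the lower bound we may assume $b>2/\gamma$, which implies $m\ge\gamma^{-3}$. Let $v_t$ be the node reached after $t$ blocks. Let $\nu_{t,a}\in\mathbb R^m$ be the distribution of $s_{t,a}$ given $v_t$. Write $S$ for the cyclic shift on $\mathbb R^m$, and put
$$e_{t,a}=\|S^{x_{t,a}}\nu_{t-1,a}-\nu_{t,a}\|_2 .$$
Expectations below include the uniform choice of $a$. For each $a$ we have $\nu_{t,a}=\mathrm E(S^{x_{t,a}}\nu_{t-1,a}\mid v_t)$, and therefore
$$\mathrm E\,e_{t,a}^2=\mathrm E\|\nu_{t-1,a}\|_2^2-\mathrm E\|\nu_{t,a}\|_2^2 .$$
These terms sum to at most 1. Fix $t$ with $\mathrm E\,e_{t,a}^2\le m^{-4}$.

The function $\Delta(\nu)=\|\nu-S^{m/2}\nu\|_1$ is convex and invariant under shifts. So its expectation does not increase from one block to the next. The success probability is at most $\frac12+\frac14\mathrm E\,\Delta(\nu_{m^4,a})$. It follows that $\mathrm E\,\Delta(\nu_{t-1,a})\ge4\gamma$. Since $\Delta\le2$, we have $\Delta(\nu_{t-1,a})\ge2\gamma$ with probability at least $\gamma$.

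Given $v_{t-1}$ and $v_t$, guess $x_{t,a}$ as a value $z$ which minimizes $\|S^z\nu_{t-1,a}-\nu_{t,a}\|_2$. If the guess is wrong, the nonzero shift $z-x_{t,a}$ moves $\nu_{t-1,a}$ by at most $2e_{t,a}$. As $m$ is a power of two, at most $m/2$ repetitions of this shift give the shift by $m/2$. So a wrong guess implies $\Delta(\nu_{t-1,a})\le m^{3/2}e_{t,a}$. By Markov's inequality,
$$\Pr(m^{3/2}e_{t,a}\ge2\gamma)\le\frac1{4\gamma^2m}\le\frac\gamma4 .$$
Thus the guess is right with probability at least $\gamma/2$.

The numbers $x_{t,a}$ are independent of each other and of $v_{t-1}$. With information measured in bits, Fano's inequality gives
$$H(v_t)\ge I(x_t;v_{t-1},v_t)\ge\sum_aI(x_{t,a};v_{t-1},v_t)\ge k(\gamma b/2-1).\qquad\square$$

## 5 CONCLUSIONS FOR THE VARIABLE ORDERING PROBLEM AND FOR DATA STREAMS

We return to approximations of Boolean functions. The success probability of a quantum OBDD is taken over both the input and the measurement. No guarantee is required for any individual input.

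**Corollary 1.** *Let $f:\{0,1\}^n\to\{0,1\}$, let $\mu$ be a product distribution, and let $0<\varepsilon\le1/2$. If a quantum $\pi$-OBDD with $q$ qubits outputs $f$ with probability at least $c$ under $\mu$, then $f$ has a $(c-\varepsilon)$-approximation under $\mu$ with deterministic $\pi$-OBDD size $2^{O(q\varepsilon^{-2}\log^9(n/\varepsilon))}$.*

*Proof.* The claim is trivial for $q>n$. Otherwise, apply Theorem 1 with both error parameters equal to $\varepsilon/2$, so that $\mathrm E|g-p|\le\varepsilon$. Choose $\theta$ uniformly in $[0,1]$ and output 1 if $g(x)>\theta$. This succeeds with probability at least $c-\varepsilon$. The same holds for some fixed $\theta$. $\square$

Conversely, a deterministic OBDD of width at most $2^q$ is a quantum OBDD with $q$ qubits. So the same orderings are good for classical and for quantum approximations, up to a polylogarithmic factor in memory and an arbitrarily small constant loss in success probability. The need for a good ordering, established in [15], cannot be removed by quantum memory.

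Corollary 1 applies regardless of how a classical lower bound was proved. In particular, it applies to arguments which involve many cuts at once, where a bound for two-party quantum communication does not suffice.

The dependence on $\delta$ in Theorem 1 also lets us treat correlated data. The *total correlation* of a distribution on $\Sigma^n$ is $\sum_tH(x_t)-H(x)$, measured in bits.

**Corollary 2.** *Let $\nu$ be a distribution on $\Sigma^n$ with total correlation at most $s$, and let $0<\varepsilon\le1/2$. If a quantum $\pi$-OBDD with $q$ qubits outputs a Boolean-valued function $f$ with probability at least $c$ under $\nu$, then a deterministic $\pi$-OBDD with*
$$O\Big(q\,\varepsilon^{-2}\Big(\frac{s+1}\varepsilon+\log(nq)\Big)^9\Big)$$
*bits of memory does so with probability at least $c-\varepsilon$.*

*Proof.* Let $\mu$ be the product of the marginals of $\nu$. The relative entropy of $\nu$ with respect to $\mu$ is at most $s$. Apply Theorem 1 to $\mu$ with accuracy $\varepsilon/2$ and $\delta=2^{-2(s+1)/\varepsilon}$, and let $B$ be the exceptional set. Data processing gives $s\ge\nu(B)\log(1/\delta)-1$, so $\nu(B)\le\varepsilon/2$. Now round as in Corollary 1. $\square$

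The uniform distribution on a subset of $\{0,1\}^n$ of density $2^{-s}$ has total correlation at most $s$. So Corollary 2 covers promise problems with dense promises.

Finally, suppose that under some distribution a decision problem is solved in one pass with $\mathrm{polylog}(n)$ qubits. Suppose also that nonuniform classical algorithms need $n^{\Omega(1)}$ bits to come within some positive constant of the same success probability. By Corollary 2, that distribution must have total correlation $n^{\Omega(1)}$.

## References

1. S. Aaronson. The learnability of quantum states. Proc. Royal Society A 463, 2007.
2. S. Aaronson and A. Ambainis. The need for structure in quantum speedups. Theory of Computing 10, pp. 133–166, 2014.
3. F. Ablayev, A. Gainutdinova and M. Karpinski. On computational power of quantum branching programs. FCT, 2001. arXiv:quant-ph/0302022.
4. A. Ambainis and R. Freivalds. 1-way quantum finite automata: strengths, weaknesses and generalizations. FOCS, 1998.
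5. A. Ambainis, A. Nayak, A. Ta-Shma and U. Vazirani. Dense quantum coding and quantum finite automata. Journal of the ACM 49, 2002.
6. Z. Bar-Yossef, T. S. Jayram and I. Kerenidis. Exponential separation of quantum and classical one-way communication complexity. SIAM J. Computing 38, 2008.
7. N. G. Boddu, R. Jain and H.-H. Lin. On relating one-way classical and quantum communication complexities. arXiv:2107.11623.
8. A. Bouland, M. Ding and S. Jain. Exponential quantum space advantage in random data streams. arXiv:2610.03645, 2026.
9. M. Braverman, S. Garg and D. P. Woodruff. The coin problem with applications to data streams. FOCS, 2020.
10. R. E. Bryant. Graph-based algorithms for Boolean function manipulation. IEEE Trans. on Computers 35, pp. 677–691, 1986.
11. A. Cakan, D. Khurana and K. Tomer. Impossibility of PKE from quantum random oracles via a strong Aaronson–Ambainis simulation theorem. arXiv:2612.06198, 2026.
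12. E. Du, M. Mitzenmacher, D. P. Woodruff and G. Yang. Separating k-player from t-player one-way communication, with applications to data streams. arXiv:1905.07135.
13. D. Gavinsky, J. Kempe, I. Kerenidis, R. Raz and R. de Wolf. Exponential separation for one-way quantum communication complexity, with applications to cryptography. SIAM J. Computing 38, 2008.
14. R. Jain and S. Zhang. New bounds on classical and quantum one-way communication complexity. Theoretical Computer Science 410, 2009.
15. M. Krause, P. Savický and I. Wegener. Approximations by OBDDs and the variable ordering problem. ECCC Report No. 11, 1999.
16. I. Kremer, N. Nisan and D. Ron. On randomized one-round communication complexity. Computational Complexity 8, 1999.
17. F. Le Gall. Exponential separation of quantum and classical online space complexity. SPAA, 2006.
18. E. H. Lieb. Convex trace functions and the Wigner–Yanase–Dyson conjecture. Advances in Mathematics 11, pp. 267–288, 1973.
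19. M. Nakanishi, K. Hamaguchi and T. Kashiwabara. Ordered quantum branching programs are more powerful than ordered probabilistic branching programs under a bounded-width restriction. COCOON, 2000.
20. A. Naor, Y. Peres, O. Schramm and S. Sheffield. Markov chains in smooth Banach spaces and Gromov-hyperbolic metric spaces. Duke Math. J. 134, 2006.
21. P. Raghavendra and N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. SODA, 2012.
22. M. Sauerhoff and D. Sieling. Quantum branching programs and space-bounded nonuniform quantum complexity. Theoretical Computer Science 334, 2005. arXiv:quant-ph/0403164.
23. D. Turturean. A proof of the Aaronson–Ambainis conjecture. arXiv:2611.09773, 2026.
24. A. Uhlmann. Relative entropy and the Wigner–Yanase–Dyson–Lieb concavity in an interpolation theory. Comm. Math. Phys. 54, pp. 21–32, 1977.
25. N. Voronova. Four ways to stream: exponential separations from random order and quantum memory. arXiv:2610.06727, 2026.
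26. J. Watrous. *The Theory of Quantum Information.* Cambridge University Press, 2018.
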